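# An elementary proof of the Flores-Bazán–Mastroeni characterization of KKT conditions in nonconvex programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a differentiable problem with finitely many inequality constraints and a geometric constraint set, Flores-Bazán and Mastroeni characterized the Karush-Kuhn-Tucker conditions without constraint qualifications. Their criteria are strong duality of a linearized problem, a geometric property of its image, and a condition on unbounded sequences. We give a short proof of their theorem under the original hypotheses, by comparing these assertions with one exact penalty inequality. When the inequality holds, the multipliers are obtained one after another as suprema of sets of real numbers. When it fails, a single rescaled sequence refutes both the geometric and the sequential criterion. No duality theorem, separation theorem or compactness argument is used, and the proof remains valid in any real normed space. The same two lemmas give the Fritz John alternative and, with a short argument in the plane, the hidden convexity theorem for one inequality constraint.

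**Keywords:** KKT conditions, FJ conditions, exact penalty, strong duality, hidden convexity.

**AMS subject classification:** 90C26, 90C30, 90C46.

## 1 Introduction

The Karush-Kuhn-Tucker (KKT) conditions are usually derived from a constraint qualification, which guarantees multipliers for all objective functions minimized at a given point [12]. A particular objective function may admit multipliers even when every such qualification fails, and it is natural to ask exactly when this happens.

The problem under study is

$$\min\{f(x):\ g_i(x)\le 0,\ i=1,\dots,m,\ x\in X\},\tag{1.1}$$

with $X\subseteq\mathbb R^n$ and $f,g_i:\mathbb R^n\to\mathbb R$. Fix $\bar x\in X$, not necessarily optimal, and put $I\doteq\{i:g_i(\bar x)=0\}$. Let $B$ be a possibly nonconvex cone, typically the contingent cone of $X$ at $\bar x$, and let $B^*$ be its positive polar. The KKT conditions ask for $\lambda_i\ge0$ such that

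$$\nabla f(\bar x)+\sum_{i\in I}\lambda_i\nabla g_i(\bar x)\in B^*.\tag{1.2}$$

Flores-Bazán and Mastroeni [10, Theorem 4.1] gave four assertions equivalent to (1.2). Their proof, the only one of the full statement known to us, has two parts. The multipliers come from a general characterization of strong duality in cone constrained optimization [9, Theorem 3.2]. The sequential criterion is then handled by distinguishing bounded from unbounded sequences, extracting a convergent subsequence in the first case, and, for the converse, distinguishing finite from infinite upper limits. One can replace the duality theorem by a direct appeal to convex separation, but this leaves the second part unchanged.

Our purpose is to simplify both parts. We pass through an exact penalty inequality for the linearized problem, and make two observations.

- On a convex cone, the penalty terms can be replaced by linear terms one at a time, each coefficient being an explicit supremum. This takes the place of duality and separation.
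- A vector violating the inequality with parameter $k^2$ can be scaled so that its objective value is $-k$ and its constraint violation is less than $1/k$. The resulting sequence is automatically unbounded, so no compactness argument is needed.

The ingredients have well-known antecedents. The link between multipliers, stability and exact penalties is classical; see Gale [11], Bertsekas [3] and Burke [5]. Its image space form goes back to Dien, Mastroeni, Pappalardo and Quang [6] and has recently been developed by Peng, Kasimbeyli, Flores-Bazán and Yao [15]. The equivalence of (i) and (ii) in our Lemma 2.2 is a homogeneous instance of it. Farkas-type lemmas in which a quantitative inequality replaces closedness are due to Lasserre [14] and, through Fenchel-Rockafellar duality, to Pouchol, Trélat and Zhang [16]. The supremum in Lemma 2.1 is the device of the one-dimensional extension step in the Hahn-Banach theorem [1], and induction on the constraints is familiar from algebraic proofs of the Farkas lemma such as Bartl's [2]. Elementary proofs of the usual multiplier rules at local minimizers appear in [4, 13]. Our contribution is the proof obtained by combining these ideas with the rescaling above; the characterizations themselves belong to [10].

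Section 2 fixes the notation and proves two lemmas. Section 3 deduces the Fritz John alternative from the first of them. Section 4 contains the main theorem and its version for local solutions, and Section 5 treats a single inequality constraint. The proof of the main result, Theorem 4.1, uses only Section 2.

## 2 Notation and preliminary results

A *cone* is a nonempty set $Q$ with $tQ\subseteq Q$ for all $t\ge0$; it need not be closed or convex. We write $\overline A$ for the closure of a set $A$, $\overline{\mathrm{co}}\,A$ for its closed convex hull, and $A^*\doteq\{\xi:\xi^\top v\ge0\ \forall v\in A\}$. A linear form that is nonnegative on $A$ is nonnegative on $\overline{\mathrm{co}}\,A$. For real $t$, set $t^+\doteq\max\{t,0\}$. A real function is *sublinear* if it is subadditive and positively homogeneous.

We relabel the constraints so that $I=\{1,\dots,r\}$, allowing $r=0$. The functions $f$ and $g_i$, $i\in I$, are assumed differentiable at $\bar x$, and we set

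$$\ell_0(v)\doteq\nabla f(\bar x)^\top v,\qquad \ell_i(v)\doteq\nabla g_i(\bar x)^\top v\quad(i\in I),\qquad F\doteq(\ell_0,\ell_1,\dots,\ell_r).$$

Except in Corollary 4.3, only these linear forms matter, so Gâteaux differentiability suffices. In the image space we use

$$P\doteq\mathbb R_+^{1+r},\qquad H\doteq\{(-t,0,\dots,0):t>0\}.$$

The linearized problem on a cone $Q$ has value

$$\nu(Q)\doteq\inf\{\ell_0(v):\ v\in Q,\ \ell_i(v)\le0,\ i\in I\}.\tag{2.1}$$

Since $0$ is feasible, $\nu(Q)=0$ means that $\ell_0$ is nonnegative on the feasible set. *Strong duality* for (2.1) means that, for some $\lambda_i\ge0$,

$$\nu(Q)=\inf_{v\in Q}\Big[\ell_0(v)+\sum_{i\in I}\lambda_i\ell_i(v)\Big].$$

The *sequential condition* of [10] on $Q$ requires that, for every $i_0\in I$,

$$\left.\begin{array}{l}v_k\in Q,\quad \|v_k\|\to+\infty,\quad \ell_0(v_k)<0,\quad \ell_{i_0}(v_k)\to0,\\[2pt] \ell_i(v_k)+q_k^i\to0,\quad q_k^i\ge0\quad(i\in I,\ i\ne i_0)\end{array}\right\}\Longrightarrow\ \limsup_k\ell_0(v_k)=0.\tag{2.2}$$

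The *penalty inequality* on $Q$, with parameter $\rho\ge0$, is

$$\ell_0(v)+\rho\sum_{i\in I}\ell_i(v)^+\ge0\qquad\forall v\in Q.\tag{2.3}$$

The next two lemmas hold for arbitrary linear forms $\ell_0,\dots,\ell_r$. The first produces the multipliers.

**Lemma 2.1.** *If $Q$ is a convex cone and (2.3) holds, then there are $\lambda_i\in[0,\rho]$ such that $\ell_0+\sum_{i\in I}\lambda_i\ell_i\ge0$ on $Q$.*

*Proof.* Suppose that $p$ is sublinear, $h$ is linear, and $p+\rho h^+\ge0$ on $Q$. Define

$$\lambda\doteq\sup\big(\{0\}\cup\{-p(u):\ u\in Q,\ h(u)=1\}\big)\in[0,\rho].$$

We claim that $p(v)+\lambda h(v)\ge0$ for all $v\in Q$. By homogeneity we may assume $h(v)\in\{0,1,-1\}$. For $h(v)=0$ the claim is the hypothesis, and for $h(v)=1$ it follows from the definition of $\lambda$. Let $h(v)=-1$. Then $p(v)\ge0$. Moreover, every $u\in Q$ with $h(u)=1$ satisfies $u+v\in Q$ and $h(u+v)=0$, whence

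$$p(u)+p(v)\ge p(u+v)\ge0.$$

Thus $p(v)\ge\lambda$, as claimed.

Apply this successively for $j=1,\dots,r$, with

$$h=\ell_j,\qquad p=\ell_0+\sum_{1\le i<j}\lambda_i\ell_i+\rho\sum_{j<i\le r}\ell_i^+ .$$

Step $j$ replaces $\rho\ell_j^+$ by $\lambda_j\ell_j$ and preserves nonnegativity on $Q$. $\square$

The second lemma requires neither convexity nor closedness.

**Lemma 2.2.** *For any cone $Q$, the following are equivalent:*

(i) *(2.3) holds for some $\rho\ge0$;*

(ii) $\overline{F(Q)+P}\cap H=\emptyset$;

(iii) *$\nu(Q)=0$ and the sequential condition (2.2) holds.*

*Proof.* Assume (i). The function $u\mapsto u_0+\rho\sum_{i\in I}u_i^+$ is continuous, nondecreasing in each variable, and nonnegative on $F(Q)$. It is therefore nonnegative on $\overline{F(Q)+P}$. As it is negative on $H$, (ii) follows. Clearly (2.3) gives $\nu(Q)=0$. For a sequence as in (2.2), putting $q_k^{i_0}=0$, we have

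$$0>\ell_0(v_k)\ge-\rho\sum_{i\in I}\big(\ell_i(v_k)+q_k^i\big)^+\longrightarrow0.\tag{2.4}$$

This proves (iii).

Assume that (i) fails. For each integer $k\ge1$, choose $v_k\in Q$ violating (2.3) with $\rho=k^2$. Then $\ell_0(v_k)<0$, and after multiplying $v_k$ by a positive number we have

$$\ell_0(v_k)=-k,\qquad \ell_i(v_k)<1/k\quad(i\in I).\tag{2.5}$$

Hence $(-1,k^{-2},\dots,k^{-2})\in F(v_k/k)+P$, and letting $k\to\infty$ shows that (ii) fails.

To refute (iii), we may suppose $\nu(Q)=0$. No $v_k$ is then feasible for (2.1), so some $i_0\in I$ satisfies $\ell_{i_0}(v_k)\ge0$ for infinitely many $k$. Along these $k$ we have $\ell_{i_0}(v_k)\to0$. Also $\|v_k\|\to+\infty$, because $\ell_0(v_k)\to-\infty$. With $q_k^i\doteq1/k-\ell_i(v_k)$, all the premises of (2.2) hold and its conclusion is false. $\square$

## 3 Fritz John conditions in alternative form

Lemma 2.1 already yields [10, Theorem 3.1], a result originating in [7].

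**Theorem 3.1.** *Let $\bar x\in X$, let $B\subseteq\mathbb R^n$ be any nonempty set, and put $C\doteq\overline{\mathrm{co}}\,B$. Exactly one of the following holds:*

(a) *some $v\in C$ satisfies $\ell_j(v)<0$ for $j=0,\dots,r$;*

(b) *there are $\lambda_0,\dots,\lambda_r\ge0$, not all zero, with $\lambda_0\nabla f(\bar x)+\sum_{i\in I}\lambda_i\nabla g_i(\bar x)\in B^*$.*

*Suppose further that $B$ is a cone. Put $G_0\doteq\{v\in C:\ell_i(v)<0,\ i\in I\}$ and $\nu_0\doteq\inf_{G_0}\ell_0$, with $\inf\emptyset=+\infty$. Then* (a) *is equivalent to $\nu_0=-\infty$. If $G_0\ne\emptyset$, then* (b) *is equivalent to $\nu_0=0$, and every multiplier in* (b) *has $\lambda_0>0$.*

*Proof.* The inclusion in (b) says that $\sum_j\lambda_j\ell_j\ge0$ on $C$, so (b) excludes (a).

Suppose (a) fails. Its system then has no solution in the convex cone $Q\doteq\bigcup_{t\ge0}tC$. Take a minimal $J\subseteq\{0,\dots,r\}$ such that the system $\ell_j(v)<0$, $j\in J$, has no solution in $Q$. This set is nonempty; fix $s\in J$ and let $J'\doteq J\setminus\{s\}$. By minimality and scaling, some $w\in Q$ satisfies $\ell_j(w)\le-1$ for all $j\in J'$. Necessarily $\rho\doteq\ell_s(w)\ge0$.

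If $v\in Q$ and $t>\sum_{j\in J'}\ell_j(v)^+$, then $\ell_j(v+tw)<0$ for all $j\in J'$, and so $\ell_s(v)+t\rho\ge0$. Letting $t$ decrease gives

$$\ell_s+\rho\sum_{j\in J'}\ell_j^+\ge0\quad\text{on }Q.$$

Lemma 2.1 now yields (b), with $\lambda_s=1$ and $\lambda_j=0$ for $j\notin J$.

Finally, (a) means $\nu_0<0$. If $B$ is a cone and $G_0\neq\emptyset$, scaling shows that $\nu_0\in\{-\infty,0\}$. Both remaining equivalences follow. Evaluating $\sum_j\lambda_j\ell_j$ at a point of $G_0$ rules out $\lambda_0=0$. $\square$

## 4 Karush-Kuhn-Tucker conditions without constraint qualifications

We come to the main result. Assertions (a)–(e) are those of [10, Theorem 4.1], and (f) is the one through which we connect them.

**Theorem 4.1.** *Let $\bar x\in X$, let $B\subseteq\mathbb R^n$ be a cone, and put $C\doteq\overline{\mathrm{co}}\,B$. The following are equivalent:*

(a) *$\nu(C)=0$ and strong duality holds for (2.1) with $Q=C$;*

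(b) *the KKT conditions (1.2) hold for some $\lambda_i\ge0$, $i\in I$;*

(c) $\overline{F(C)+P}\cap H=\emptyset$;

(d) $\overline{\mathrm{co}}\,[F(B)+P]\cap H=\emptyset$;

(e) *$\nu(C)=0$ and the sequential condition (2.2) holds with $Q=C$;*

(f) *the penalty inequality (2.3) holds with $Q=C$ for some $\rho\ge0$.*

*Proof.* The set $C$ is a convex cone, and (1.2) says that

$$\ell_0+\sum_{i\in I}\lambda_i\ell_i\ge0\quad\text{on }C.\tag{4.1}$$

(b) $\Longleftrightarrow$ (f): Inequality (4.1) implies (2.3) for any $\rho\ge0$ bounding all the $\lambda_i$. The converse is Lemma 2.1.

(f) $\Longleftrightarrow$ (c) $\Longleftrightarrow$ (e): This is Lemma 2.2.

(a) $\Longleftrightarrow$ (b): By definition, (a) implies (4.1). Conversely, under (4.1) both infima in the definition of strong duality equal $0$, being attained at $v=0$.

(c) $\Longleftrightarrow$ (d): The sets $D\doteq\overline{\mathrm{co}}\,[F(B)+P]$ and $\overline{F(C)+P}$ coincide. Indeed, the latter is closed, convex and contains $F(B)+P$, so it contains $D$. Conversely, for each $q\in P$ the set $\{v:F(v)+q\in D\}$ is closed, convex and contains $B$, so it contains $C$. $\square$

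**Remark 4.2.** The dimension of the space of the variable $v$ was never used. Theorem 4.1 and its proof hold unchanged in any real normed space, reflexive or not, provided the derivatives $\ell_0,\dots,\ell_r$ are continuous linear forms and $B^*$ is taken in the dual space. The proof also recovers the classical bound from exact penalty theory: (2.3) holds on $C$ with a given $\rho$ exactly when there is a multiplier in $[0,\rho]^r$.

From now on, $T$ denotes the contingent cone of $X$ at $\bar x$. It consists of the limits of sequences $t_s(x_s-\bar x)$ with $t_s>0$, $x_s\in X$ and $x_s\to\bar x$. The sequence (2.5) also gives the characterization at local solutions, [10, Theorem 4.3].

**Corollary 4.3.** *Let $\bar x$ be a local solution to (1.1). Assume that $f$ and $g_i$, $i\in I$, are Fréchet differentiable at $\bar x$, that the other $g_i$ are continuous at $\bar x$, and that $F(T)+P$ is convex. Then the KKT conditions (1.2) hold with $B=T$ if and only if, for every $i_0\in I$, (2.2) holds with $Q=T$ and with the premise $\|v_k\|\to+\infty$ deleted.*

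*Proof.* The KKT conditions give (2.3) on $T$, and hence the estimate (2.4), which does not use unboundedness.

For the converse, we first recall why no $v\in T$ has $\ell_j(v)<0$ for all $j=0,\dots,r$. If $t_s(x_s-\bar x)\to v$ as above, then

$$t_s\big(f(x_s)-f(\bar x)\big)\to\ell_0(v),\qquad t_s\,g_i(x_s)\to\ell_i(v)\quad(i\in I).$$

Were all these limits negative, $x_s$ would eventually be feasible with $f(x_s)<f(\bar x)$.

Now suppose that (2.3) fails on $T$ for every $\rho$, and take $v_k\in T$ as in (2.5). By the preceding paragraph, some $i_0\in I$ has $\ell_{i_0}(v_k)\ge0$ for infinitely many $k$. As in Lemma 2.2, this subsequence violates (2.2). Hence (i) of that lemma holds for $Q=T$, and so does (ii). Since $F(T)+P$ is convex, this is (d) of Theorem 4.1. $\square$

**Remark 4.4.** In the version of [10] available to us, the convexity hypothesis of Theorem 4.3 is printed with $\mathbb R\times\mathbb R_+^r$ in place of $P$, whereas its proof uses $P$. The latter is the correct reading. Take

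$$X=\mathbb R_+(-1,1)\cup\mathbb R_+(1,-2),\qquad f(x)=x_1,\qquad g_1(x)=x_2,\qquad \bar x=0.$$

Then $\bar x$ is optimal, $T=X$, and $F(T)+(\mathbb R\times\mathbb R_+)=\mathbb R^2$. Inequality (2.3) holds on $T$ with $\rho=1$, so (2.4) holds too. Yet a multiplier would have to satisfy both $\lambda_1\ge1$ and $\lambda_1\le1/2$. This example also shows that convexity of $Q$ cannot be dropped from Lemma 2.1.

## 5 One inequality constraint and hidden convexity

With one active constraint, convexity of $F(T)+P$ is also necessary for the KKT conditions. This is [10, Theorem 5.2], whose proof obtains convexity from the alternative theorems of [8]. We obtain it from the linear dependence of three vectors in the plane.

**Theorem 5.1.** *Let $m=1$, $\bar x\in X$, $g_1(\bar x)=0$, and $S\doteq F(T)+\mathbb R^2_+$. The following are equivalent:*

(a) *$\nabla f(\bar x)+\lambda\nabla g_1(\bar x)\in T^*$ for some $\lambda\ge0$;*

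(b) *$S$ is convex and $\overline S\cap H=\emptyset$;*

(c) *$S$ is convex, $\nu(T)=0$, and (2.2) holds with $Q=T$.*

*Proof.* Lemma 2.2 gives (b) $\Longleftrightarrow$ (c). By Theorem 4.1, (a) is equivalent to $(\overline{\mathrm{co}}\,S)\cap H=\emptyset$. It thus remains to show that, under (a), the cone $S$ is closed under addition.

The linear form $L(u)\doteq u_0+\lambda u_1$ is nonnegative on $S$ and positive at $e\doteq(1,1)$. Given $u,w\in S$, linear dependence provides a relation

$$\alpha u+\beta w=te,\qquad(\alpha,\beta)\ne(0,0),\qquad t\ge0.$$

We may assume $\max\{\alpha,\beta\}>0$: otherwise, applying $L$ gives $t=0$, and we reverse the signs. After dividing by this maximum and exchanging $u$ and $w$ if necessary, we have $\alpha\le\beta=1$. Therefore

$$u+w=(1-\alpha)u+te\in S+\mathbb R^2_+=S.\qquad\square$$

## Conclusions

The KKT characterization of [10] rests on two elementary facts. On any cone, the geometric and sequential criteria are equivalent to an exact penalty inequality, by homogeneity. On a convex cone, that inequality yields multipliers, by one supremum for each active constraint. Neither fact needs a duality theorem, a separation theorem or a finite-dimensional space of variables, although both proofs use the finiteness of the number of constraints.
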